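# Sharp Worst-Case Efficiency of gCEI, and a Tempered Version That Reaches the Rate-Optimal Allocation under Unbounded Delays

Claude

*Autonomous unpublished manuscript*

This article studies how gCEI, the acquisition function based on the gradient of complete expected improvement, allocates replications in the long run. We assume that the best system is unique and that completion times carry no information about outputs. gCEI has been reported to converge to the rate-optimal static allocation of Glynn and Juneja. For normal outputs and any fixed number of processors, we prove that it does so if and only if all inferior systems have the same mean. We then establish what gCEI does guarantee. With $k$ systems, its allocation asymptotically attains at least the fraction $4\sqrt{k-1}/(1+\sqrt{k-1})^2$ of the optimal static exponent, and no larger constant is valid. Finally, we repair the rule by multiplying all variances by one growing factor. With this tempered rule, the credit procedure for parallel simulation converges almost surely to the rate-optimal allocation, at an explicit rate, with no bound on the number of processors or on the delays. This result needs only finite variances when the variances are known, and continuous outputs with finite fourth moments when they are estimated.

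Additional Key Words and Phrases: Simulation optimization, ranking and selection, parallel computing, delayed outputs

## 1 INTRODUCTION

A **ranking and selection (R&S)** procedure spends simulation replications on finitely many systems in order to find the one with the largest mean. A common test of a sequential procedure is whether its sampling fractions approach the allocation of Glynn and Juneja [2004], which maximizes the error exponent among static allocations. The test concerns typical sample paths. It does not imply an optimal frequentist error exponent for the adaptive procedure [Wu and Zhou 2018; Li and Wan 2026], and we make no claim about that exponent.

Several serial procedures pass this test. Garivier and Kaufmann [2016] track an estimate of the optimal allocation. Chen and Ryzhov [2019] add one of its optimality conditions to the **complete expected improvement (CEI)** of Salemi et al. [2019], obtaining modified CEI (mCEI). Chen and Ryzhov [2023] and Bandyopadhyay et al. [2024] also enforce optimality conditions directly. The **gCEI** rule of Avci et al. [2021] instead follows the gradient of CEI with respect to the numbers of replications. Li et al. [2022] study related rules based on one-step differences, which we do not examine.

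In a parallel environment, decisions must be made while some outputs are pending. Luo et al. [2015] address this for elimination procedures, and Jin et al. [2024] design optimal fixed-confidence procedures that choose their own batches. The work closest to ours is Avci et al. [2023]. Their *credit procedure* counts each pending replication as though it had returned the current sample mean. Their main results, Theorems 1 and 3, state that with normal outputs and a fixed number of processors, gCEI converges to the rate-optimal allocation whenever the best system is unique.

That statement turns out to be false in general. We replace it with sharp results, and we obtain the intended conclusion, under weaker assumptions, for a modified rule.

- **Exact scope.** For normal outputs and a fixed number of processors, gCEI converges to the rate-optimal allocation exactly in the slippage configuration, where all inferior means are equal (Theorem 1).
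- **Sharp efficiency.** Even with unbounded delays, gCEI retains the fraction $4\sqrt{k-1}/(1+\sqrt{k-1})^2$ of the optimal exponent. The constant is best possible already in the serial normal model (Theorem 3).
- **Repair.** For a fixed number of processors, we characterize the monotone schedules of variance inflation that restore convergence (Theorem 2). One data-driven schedule works without normality and for unbounded delays, with a convergence rate (Theorem 4).

The repair draws on known ideas. Ménard [2019] interprets greedy sampling as a Frank–Wolfe method applied to a nonsmooth objective. Wang et al. [2021] and Liu et al. [2025] note numerical evidence that this method can fail, and they give other remedies. Log-sum-exp smoothing is standard [Nesterov 2005], as is its use in conditional gradient methods [Lan 2013]. Our observation is that inflating the variances in gCEI performs this smoothing, and that the amount of inflation can be matched to the delays.

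Section 2 gives the model. Section 3 treats a fixed number of processors, and Section 4 treats unbounded delays. Section 5 concludes. The proofs are in the appendix.

## 2 PRELIMINARIES

Let $\mathcal S=\{1,\dots,k\}$ and $\mathcal S_b=\mathcal S\setminus\{b\}$. System $i$ has mean $\mu_i$ and variance $\sigma_i^2\in(0,\infty)$. We call the systems in $\mathcal S_k$ *challengers* and write $d_j=\mu_k-\mu_j$.

A run is a sequence of two kinds of events. A *decision* starts a replication, and a *return* reveals an output. Simultaneous returns are listed one at a time. Iteration $t=0,1,\dots$ is the moment at which system $x(t)$ is chosen. At that moment, $r_i(t)$ replications of system $i$ have been started and $n_i(t)\le r_i(t)$ have returned. The allocation is $\boldsymbol\alpha(t)=\mathbf r(t)/t$. A finite initial phase collects at least two outputs from each system.

The following assumptions hold throughout.

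**Assumption 1 (Outputs).** Every $d_j$, $j\in\mathcal S_k$, is positive. Either the variances are known, or they are estimated and the output distributions are continuous with finite fourth moments.

**Assumption 2 (Timing).** Decisions continue forever, and every replication eventually returns. Given the past, and given that the next event is a return from system $i$, the returned value has the output distribution of system $i$.

Assumption 2 covers independent replications run serially or in synchronous batches of any sizes. It covers asynchronous runs when the execution times are independent of the outputs. We say that the environment *has $p$ processors* if at most $p$ replications are ever pending. The serial environment has $p=1$.

For $\mathbf a\in(0,\infty)^k$, define
$$
z_j(\mathbf a)=\frac{d_j^2}{2(\sigma_j^2/a_j+\sigma_k^2/a_k)},\qquad
\Gamma(\mathbf a)=\min_{j\in\mathcal S_k}z_j(\mathbf a),\qquad
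Q(\mathbf a)=\frac{(a_k/\sigma_k)^2}{\sum_{j\in\mathcal S_k}(a_j/\sigma_j)^2}.
$$
Each $z_j$ is nondecreasing, concave, and homogeneous of degree one. By Glynn and Juneja [2004], $\Gamma$ has a unique maximizer $\boldsymbol\alpha^*$ among probability vectors. It is the unique positive probability vector satisfying
$$
z_1(\boldsymbol\alpha^*)=\dots=z_{k-1}(\boldsymbol\alpha^*)\quad\text{and}\quad Q(\boldsymbol\alpha^*)=1. \tag{1}
$$
Put $\Gamma^*=\Gamma(\boldsymbol\alpha^*)$. For normal outputs, $\Gamma(\mathbf a)$ is the error exponent of the static allocation $\mathbf a$. For other outputs, $\boldsymbol\alpha^*$ and $\Gamma$ still denote these normal-theory quantities.

Let $\bar Y_i$ be the mean of the returned outputs of system $i$. Let $\hat\sigma_i^2$ be their sample variance, or $\sigma_i^2$ when it is known. Suppressing $t$, let $b$ be a system with the largest sample mean, and set
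$$
\rho_i=\frac{r_i}{\sigma_i},\qquad \hat\rho_i=\frac{r_i}{\hat\sigma_i},\qquad
\lambda_j=\frac{\hat\sigma_j^2}{r_j}+\frac{\hat\sigma_b^2}{r_b},\qquad
Z_j=\frac{(\bar Y_b-\bar Y_j)^2}{2\lambda_j}.
$$
For a *temperature* $\tau_t\ge1$, define the indices
$$
I_j=\frac{e^{-Z_j/\tau_t}}{\hat\rho_j^2\sqrt{\lambda_j}}\quad(j\in\mathcal S_b),\qquad
I_b=\frac1{\hat\rho_b^2}\sum_{j\in\mathcal S_b}\hat\rho_j^2I_j. \tag{2}
$$
Every procedure in this article chooses a system with the largest index, breaking ties in favor of $b$.

When $\tau_t\equiv1$, the index $I_i$ is a common positive multiple of $-\partial\big(\sum_j\mathrm{CEI}_j\big)/\partial r_i$. The counts $r_i$ include pending replications, so this is the credit procedure with gCEI of Avci et al. [2023]. For $p=1$ it is their serial procedure. We call it *gCEI* in every environment.

Other temperatures give *tempered gCEI*. It is implemented by passing $\tau_t\hat\sigma_i^2$ to the gCEI acquisition function in place of $\hat\sigma_i^2$.

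## 3 ENVIRONMENTS WITH A FIXED NUMBER OF PROCESSORS

In this section the outputs are normal and the environment has $p$ processors. The variances may be known or estimated.

### 3.1 gCEI Acquisition Function

Our first result decides, for every problem instance, whether gCEI reaches $\boldsymbol\alpha^*$.

**Theorem 1.** *Consider gCEI with normal outputs and $p\ge1$ processors.*

*(a) If $\mu_1=\dots=\mu_{k-1}$, then $\boldsymbol\alpha(t)\to\boldsymbol\alpha^*$ almost surely.*

*(b) Otherwise, there is a deterministic $\eta>0$ such that, almost surely,*
$$
\limsup_{t\to\infty}Q(\boldsymbol\alpha(t))\le1-\eta
\quad\text{and}\quad
\limsup_{t\to\infty}\Gamma(\boldsymbol\alpha(t))\le(1-\eta)\Gamma^*.
$$
*In particular, $\boldsymbol\alpha^*$ is almost surely not a limit point of $\boldsymbol\alpha(t)$.*

*Remark.* Part (b) contradicts Theorems 1 and 3 and Corollaries 2 and 4 of Avci et al. [2023]. It also contradicts their Corollary 1 when $p=1$. In passing from their Equation (9) to their Equation (10), they replace factors $\exp\{Z_j-Z_i\}$ by one. The justification is their Equation (8), which gives only $Z_j-Z_i=o(t)$.

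### 3.2 Tempered gCEI Acquisition Function

Among monotone schedules, the temperatures that correct this defect can be described exactly.

**Theorem 2.** *Fix $k\ge3$ and an environment with $p$ processors. Let $\tau_t\in[1,t]$ be deterministic, with both $\tau_t$ and $t/\tau_t$ nondecreasing. Tempered gCEI satisfies $\boldsymbol\alpha(t)\to\boldsymbol\alpha^*$ almost surely on every normal instance if and only if*
$$
\tau_t\to\infty\quad\text{and}\quad\tau_t/t\to0.
$$

### 3.3 Insights on gCEI

Equation (2) suggests the reason for both theorems. Near $\boldsymbol\alpha^*$, the index of the best system is almost a weighted average of the challengers' indices. It can therefore be the largest index only when all the challengers' indices nearly coincide. A single output changes their logarithms by an amount of order one, however large $t$ is. Near-coincidences are thus too rare to give the best system its share.

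The slippage configuration is an exception. There, a replication of the best system moves all the challengers' log-indices by almost the same amount, so a near-coincidence lasts a long time once it occurs. A growing temperature removes the obstacle on every instance, because each event then moves the log-indices by a vanishing amount.

## 4 ENVIRONMENTS WITH UNBOUNDED DELAYS

We now allow any environment that satisfies Assumption 2. The number of pending replications may be unbounded, and $n_i(t)$ may grow arbitrarily slowly.

### 4.1 Credit Procedure with gCEI

For $y>\max_j2\sigma_k^2/d_j^2$, let
$$
R_j(y)=\frac{\sigma_j^2}{d_j^2/2-\sigma_k^2/y},\qquad B(y)=y+\sum_{j\in\mathcal S_k}R_j(y).
$$
Thus $R_j(y)$ is the effort that challenger $j$ needs for $z_j=1$ when the best system receives effort $y$. Define
$$
y^\circ=\max_{j\in\mathcal S_k}\frac{2\sigma_k(\sigma_j+\sigma_k)}{d_j^2},\qquad
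\boldsymbol\alpha^\circ=\frac{\big(R_1(y^\circ),\dots,R_{k-1}(y^\circ),\,y^\circ\big)}{B(y^\circ)}.
$$
This allocation equalizes the $z_j$, and $\Gamma(\boldsymbol\alpha^\circ)=1/B(y^\circ)$. In place of the second condition in (1), it satisfies $\alpha_k^\circ/\sigma_k=\max_{j\in\mathcal S_k}\alpha_j^\circ/\sigma_j$. Multiplying all means by a positive constant changes neither $\boldsymbol\alpha^\circ$ nor $\boldsymbol\alpha^*$.

**Theorem 3.** *(a) Under Assumptions 1 and 2, gCEI almost surely satisfies*
$$
\liminf_{t\to\infty}\Gamma(\boldsymbol\alpha(t))\ \ge\ \Gamma(\boldsymbol\alpha^\circ)\ \ge\ \kappa_k\Gamma^*,
\qquad \kappa_k=\frac{4\sqrt{k-1}}{(1+\sqrt{k-1})^2}.
$$

*(b) Suppose that the outputs are normal, the environment has $p$ processors, and the means are $\ell\mu_1,\dots,\ell\mu_k$ with the $\mu_i$ distinct. For every $\varepsilon>0$ and all sufficiently large $\ell$, almost surely $\limsup_t\|\boldsymbol\alpha(t)-\boldsymbol\alpha^\circ\|\le\varepsilon$.*

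*(c) For every $k\ge2$, $p\ge1$ and $\varepsilon>0$, there is a normal instance on which gCEI with $p$ processors satisfies $\limsup_t\Gamma(\boldsymbol\alpha(t))\le(\kappa_k+\varepsilon)\Gamma^*$ almost surely.*

Table 1 evaluates the constant, which behaves like $4/\sqrt k$.

**Table 1. Worst-Case Efficiency of gCEI**

| $k$ | 2 | 5 | 10 | 26 | 50 | 101 |
|---|---|---|---|---|---|---|
| $\kappa_k$ | 1 | 0.889 | 0.750 | 0.556 | 0.438 | 0.331 |

For comparison, giving half the effort to the best system and balancing the rest retains at least half of $\Gamma^*$ [Russo 2020]. The worst case of gCEI is below one half for $k\ge35$. The instances used in part (c) have well-separated means and a noisy best system, and the loss on other instances may be much smaller.

### 4.2 Credit Procedure with Tempered gCEI

When few outputs have returned, each one has a large effect on $Z_j$. The temperature should then be higher. Let $n(t)=\min_in_i(t)$ and choose
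$$
\tau_t=\frac{t}{\sqrt{n(t)}}. \tag{3}
$$
This rule needs no knowledge of the budget, the number of processors, or the delays.

**Theorem 4.** *Under Assumptions 1 and 2, tempered gCEI with temperature (3) almost surely satisfies $\boldsymbol\alpha(t)\to\boldsymbol\alpha^*$ and*
$$
\Gamma^*-\Gamma(\boldsymbol\alpha(t))=O\left(\frac1t\sum_{s\le t}\frac{\log n(s)}{\sqrt{n(s)}}\right).
$$
*The sum starts after the initial phase, and the implied constant may depend on the sample path.*

Proposition A.1 below shows that every system receives a positive fraction of the replications. With a fixed number of processors, $n(t)$ is therefore of order $t$, and the bound is $O(t^{-1/2}\log t)$. The same bound holds for synchronous batches that double in size, which use only $O(\log t)$ synchronizations.

## 5 CONCLUSION

For normal outputs and a fixed number of processors, gCEI reaches the rate-optimal allocation only in the slippage configuration, and its worst-case efficiency is exactly $\kappa_k$. A common inflation of the variances restores convergence. With the schedule (3), the credit procedure converges however many replications are pending.

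Three questions remain open here. We have not shown that untempered gCEI has a limiting allocation outside the slippage configuration. We have not treated ties for the best system. Nor have we treated asynchronous execution times that depend on the outputs.

## APPENDIX

## A PROOFS

All pathwise statements hold almost surely. The letters $c$ and $C$ denote deterministic positive constants that may change from line to line. The terms $O(\cdot)$ and $o(\cdot)$ may depend on the path. "Late" means sufficiently late on the given path. We write $Q(t)=Q(\boldsymbol\alpha(t))$.

We use two standard tools.

- **Martingale strong law.** If martingale differences have conditional second moments that are eventually bounded by a constant, their partial sums are of smaller order than the number of terms. At most $2t$ events precede iteration $t$. A martingale sum over the events of a window in $[0,t]$ is therefore $o(t)$, uniformly over windows.
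- **Last-choice argument** (as in Chen and Ryzhov [2019]). Let $f$ be nondecreasing and tend to infinity. If $r_i(t)\le(1+o(1))f(t)$ at the iterations where $i$ is chosen, then the same bound holds at all iterations.

We begin with three auxiliary results.

**Proposition A.1.** *For any temperatures $\tau_t\ge1$, the following hold.*

*(i) Every $n_i(t)$ tends to infinity, the estimates converge to the true parameters, and eventually $b=k$.*

*(ii) $\rho_j\le(1+o(1))\rho_k$ for all $j\in\mathcal S_k$, and $Q(t)\le1+o(1)$.*

*(iii) Eventually $\min_i\alpha_i(t)\ge a_0$, where $a_0>0$ depends only on $k$, the variances, and the ratios $d_i/d_j$.*

*Proof.* If $j\ne b$ is chosen, then $I_j\ge I_b\ge\hat\rho_j^2I_j/\hat\rho_b^2$. If $b$ is chosen, then $\hat\rho_b^2I_b\le I_b\sum_{j\ne b}\hat\rho_j^2$. Hence
$$
x(t)=j\neq b\ \Rightarrow\ \hat\rho_j\le\hat\rho_b,\qquad
x(t)=b\ \Rightarrow\ \hat\rho_b^2\le\sum_{j\ne b}\hat\rho_j^2. \tag{4}
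$$

(i) Let $S$ be the set of systems chosen infinitely often. The estimates of a system in $S$ converge to its parameters by the strong law. Those of any other system are eventually constant, with a positive variance estimate.

Suppose that some $i$ is not in $S$. Late decisions go to $S$, so the first implication in (4) forces $b\in S$ at all late iterations. Then $\lambda_i$ is bounded above and away from zero, and $I_i$ is bounded away from zero. For $l\in S$, whether or not $l=b$, (2) gives $I_l\le k\hat\sigma_l r_l^{-3/2}\to0$. So no system in $S$ is chosen at late iterations, a contradiction.

(ii) Combine (i), (4), and the last-choice argument.

(iii) By (ii), $r_j\lambda_j$ eventually lies between two positive constants determined by the variances. So $Z_j$ is of order $d_j^2r_j$, and $\hat\rho_j^2\sqrt{\lambda_j}$ is of order $r_j^{3/2}$. There is therefore a constant $K$, with the stated dependence, such that $r_j>Kr_i$ makes both quantities larger for challenger $j$ than for challenger $i$. In that case $I_j<I_i$, and $j$ is not chosen. The last-choice argument gives $r_j\le(K+o(1))r_i$. Together with (ii), this bounds all ratios of counts. □

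Until the proof of Theorem 4, we take $\tau_t\equiv1$. Define
$$
L_j=Z_j+\tfrac12\log\lambda_j+2\log\hat\rho_j,\qquad j\in\mathcal S_k,
$$
always computed with $b=k$. At late iterations $I_j=e^{-L_j}$, so a chosen challenger has the smallest $L_j$. Moreover,
$$
L_j=z_j(\mathbf r(t))+o(t). \tag{5}
$$
Write $I_{\max}=\max_{j\in\mathcal S_k}I_j$. At late iterations, system $k$ is chosen exactly when
$$
\hat\rho_k^2I_{\max}\le\sum_{j\in\mathcal S_k}\hat\rho_j^2I_j. \tag{6}
$$

If a system with $\nu$ returned outputs returns the value $Y$, its sample mean and sample variance change by
$$
\frac{Y-\bar Y}{\nu+1}\qquad\text{and}\qquad\frac{(Y-\bar Y)^2}{\nu+1}-\frac{\hat\sigma^2}{\nu}. \tag{7}
$$
Let $\chi=1$ if the variances are estimated and $\chi=0$ otherwise. For $l\in\{j,k\}$, put
$$
\beta_{jl}=\frac{2\sigma_l\,z_j(\boldsymbol\alpha(t))}{d_j\,\alpha_l(t)}.
$$
These numbers eventually lie in a fixed compact subset of $(0,\infty)$.

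**Lemma A.2.** *Assume normal outputs and $p$ processors. An event of system $l$ changes $L_j$ only if $l\in\{j,k\}$. For such $l$, a decision changes $L_j$ by $\beta_{jl}^2/2+o(1)$. A return of the value $\mu_l+\sigma_l\xi$ changes it by*
$$
\pm\beta_{jl}\,\xi-\tfrac{\chi}{2}\beta_{jl}^2(\xi^2-1)+o(1),
$$
*with the plus sign for $l=k$ and the minus sign for $l=j$. The error tends to zero, uniformly for bounded $\xi$, as $t\to\infty$ and the current estimation errors tend to zero. For all $\xi$, a late change is at most $C(1+\xi^2)$ in absolute value.*

*Proof.* Put $D=\bar Y_k-\bar Y_j$. The derivatives of $Z_j$ with respect to $r_l$, $\bar Y_l$ and $\hat\sigma_l^2$ are
$$
\frac{D^2\hat\sigma_l^2}{2\lambda_j^2r_l^2},\qquad \pm\frac{D}{\lambda_j},\qquad -\frac{D^2}{2\lambda_j^2r_l}.
$$
Since $n_l/r_l\to1$, the changes in (7) equal $(\sigma_l\xi+o(1))/r_l$ and $(\sigma_l^2(\xi^2-1)+o(1))/r_l$ for bounded $\xi$. Multiplying by the derivatives gives the stated terms. The Taylor remainders and the changes in the logarithmic terms of $L_j$ are $O(1/t)$.

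For general $\xi$, $D$ changes by at most $C(1+|\xi|)/t$, and $\lambda_j$ is multiplied by a factor in $[1-C/t,\ 1+C(1+\xi^2)/t]$. As $1/\lambda_j\le Ct$, the last claim follows. □

**Lemma A.3.** *Assume normal outputs, $p$ processors, and means $\ell\mu_1,\dots,\ell\mu_k$ with $\ell\ge1$. Let $i,j$ be challengers with $\mu_i\ne\mu_j$, and let $\gamma>0$. The number of iterations in $[s,t)$ at which $k$ is chosen while $|L_i-L_j|\le\gamma$ is at most*
$$
C\sqrt{\gamma/\ell}\,(t-s)+o(t),
$$
*uniformly in $s\le t$. The constant $C$ does not depend on $\gamma$ or $\ell$.*

*Proof.* We first verify a simple case of the inequality of Carbery and Wright [2001]. For standard normal $\xi$ with density $\phi$, and $A\neq0$,
$$
\mathbb P\{|x+A\xi+A'\xi^2|\le\gamma\}\le3\omega,\qquad\omega=\sqrt{\gamma/|A|}. \tag{8}
$$
We may assume $\omega\le1/3$. The set on which $|A+2A'\xi|\le\omega|A|$ is either empty or an interval of length $2\omega|u|$ centered at $u=-A/(2A')$. Its probability is at most $2\omega|u|\phi(u/2)\le\omega$. Off this set, the polynomial has at most two monotone pieces, with slope at least $\omega|A|$ in absolute value. There the event in (8) has Lebesgue measure at most $4\omega$, hence probability at most $2\omega$. This proves (8).

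Call a return *relevant* if it comes from $i$, $j$ or $k$. Between consecutive relevant returns, at most $p$ decisions go to these three systems, and no other event changes $L_i-L_j$. So in that stretch $L_i-L_j$ takes its values among the numbers $X_{\mathbf q}$, $\mathbf q\in\{0,\dots,p\}^3$, obtained by adding $\mathbf q$ to the three counts just after the first of the two returns. Call that return *bad* if $|X_{\mathbf q}|\le\gamma$ for some $\mathbf q$.

Choose $\xi_0$ with $\mathbb P\{|\xi|>\xi_0\}\le\sqrt{\gamma/\ell}$. By Lemma A.2, for $|\xi|\le\xi_0$,
$$
X_{\mathbf q}=x_{\mathbf q}+A\xi+A'\xi^2+o(1),
$$
where the coefficients are known before the output is seen.

For a return from $i$ or $j$, $|A|$ equals $\beta_{ii}$ or $\beta_{jj}$. This is at least $c\ell$ with $c$ independent of $\ell$, because $a_0$ does not depend on $\ell$.

For a return from $k$, with $z_i$ and $z_j$ evaluated at $\boldsymbol\alpha(t)$,
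$$
A=\beta_{ik}-\beta_{jk}=\beta_{jk}\left(\frac{z_i}{z_j}\,\frac{d_j}{d_i}-1\right).
$$
If $z_i/z_j$ lies in a small neighborhood of one, determined by $d_j/d_i\ne1$, then again $|A|\ge c\ell$. If it does not, then $|L_i-L_j|$ is of order $t$ by (5), and a late return with $|\xi|\le\xi_0$ cannot be bad.

By (8), applied with $2\gamma$, and a union bound over $\mathbf q$, a late relevant return is bad with conditional probability at most $C\sqrt{\gamma/\ell}$. The window contains at most $t-s+p$ returns. By the martingale strong law, at most $C\sqrt{\gamma/\ell}\,(t-s)+o(t)$ of them are bad. Apart from the first stretch, every iteration being counted lies in a stretch that begins with one of these bad returns. Each stretch contains at most $p$ such iterations. □

**Proof of Theorem 1(b).** Choose challengers $i,j$ with $\mu_i\ne\mu_j$, and let $\varepsilon>0$ be small. Suppose that $k$ is chosen at a late iteration with $Q\ge1-\varepsilon$. By (6),
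$$
\sum_{l\in\mathcal S_k}\hat\rho_l^2\left(1-\frac{I_l}{I_{\max}}\right)
\le\sum_{l\in\mathcal S_k}\hat\rho_l^2-\hat\rho_k^2\le2\varepsilon\sum_{l\in\mathcal S_k}\hat\rho_l^2 .
$$
The $\hat\rho_l$ are comparable by Proposition A.1(iii). Hence $I_l\ge(1-C\varepsilon)I_{\max}$ for every challenger, and $|L_i-L_j|\le C\varepsilon$.

Consider a window $[s,t]$ with $s\ge t/2$ on which $Q\ge1-\varepsilon$. By Lemma A.3, at most $C\sqrt\varepsilon\,(t-s)+o(t)$ of its decisions go to $k$. Each of these raises $\log Q$ by at most $C/t$. Every other decision lowers it by at least $c/t$. For a sufficiently small deterministic $\varepsilon$, therefore,
$$
\log Q(t)\le\log Q(s)-c_1\,\frac{t-s}{t}+o(1) \tag{9}
$$
with $c_1>0$ deterministic.

Now take a large $t$ with $Q(t)\ge1-\varepsilon$. Let $s\ge t/2$ be the smallest integer such that $Q\ge1-\varepsilon$ on $[s,t]$. If $s>\lceil t/2\rceil$, then $Q(s)\le1-\varepsilon+o(1)$, and (9) gives $Q(t)\le1-\varepsilon+o(1)$. Otherwise, (9) and Proposition A.1(ii) give $Q(t)\le e^{-c_1/2}+o(1)$.

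This proves $\limsup_tQ(t)\le1-\eta$ for a deterministic $\eta>0$. All limit points of $\boldsymbol\alpha(t)$ lie in the compact set of probability vectors with $\min_ia_i\ge a_0$ and $Q\le1-\eta$. That set excludes $\boldsymbol\alpha^*$, so the maximum of $\Gamma$ on it is less than $\Gamma^*$. Decreasing $\eta$ completes the proof. □

**Proof of Theorem 1(a).** For $k=2$, Proposition A.1(ii) suffices. Let $k\ge3$.

Since the gaps are equal, (5) shows that challenger $j$ is chosen only if $r_j/\sigma_j^2\le(1+o(1))r_i/\sigma_i^2$ for every challenger $i$. By the last-choice argument, this inequality holds at all iterations. Consequently,
$$
z_i(\boldsymbol\alpha(t))-z_j(\boldsymbol\alpha(t))\to0,\qquad L_i-L_j=o(t),\qquad\beta_{ik}-\beta_{jk}\to0. \tag{10}
$$
By (1) and Proposition A.1(ii), it remains to prove $\liminf_tQ(t)\ge1$.

Call $L_{\max}-L_{\min}$, taken over the challengers, the *spread*. Fix constants $0<v_-\le v_+$ such that eventually $v_j:=\beta_{jj}^2/2\in[v_-,v_+]$.

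*Step 1: The spread is often bounded.* Let $\tilde L_j$ be $L_j$ computed with the counts $n_i$ in place of $r_i$. Eventually $|\tilde L_j-L_j|\le C$. It changes only at returns, each time by the sum of the decision and return increments in Lemma A.2. Put $\Phi=\sum_j(\tilde L_{\max}-\tilde L_j)$, which is $o(t)$ by (10).

At a return from challenger $j$, let $G=\tilde L_{\max}-\tilde L_j$ beforehand, and let $\zeta$ be the increment of $\tilde L_j$. The increment of $\Phi$ is at most $-\zeta+(k-1)(\zeta-G)^+$. By Lemma A.2, $\zeta$ has conditional mean $v_j+o(1)$, and $|\zeta|\le C(1+\xi^2)$. So there is a constant $K_0$ such that the conditional drift of $\Phi$ is at most $-v_-/2$ when $G>K_0$. It is at most $C$ otherwise. At a return from $k$, the drift is $o(1)$ by (10).

The martingale strong law now shows that, in any window within $[0,t]$,
$$
\#\{\text{challenger returns}\}\le C\,\#\{\text{challenger returns with }G\le K_0\}+o(t).
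$$

When a late replication of challenger $j$ is chosen, $L_j-L_{\min}=0$. Just before it returns, $L_j-L_{\min}$ is at most the sum of $2\max_i|\Delta L_i|$ over the events from its start onward, where $\Delta L_i$ is the increment at an event. Each event enters at most $p$ such sums. By Lemma A.2 and the strong law, the total of $L_j-L_{\min}$ over all challenger returns up to $t$ is eventually at most $Ct$. Hence at most $Ct/K'$ of these returns have $L_j-L_{\min}>K'$.

A return with $G\le K_0$ and $L_j-L_{\min}\le K'$ occurs at spread at most $K:=K_0+K'+C$. So for every $K'$ and every window,
$$
\#\{\text{challenger returns}\}\le C\,\#\{\text{challenger returns at spread}\le K\}+\frac{Ct}{K'}+o(t), \tag{11}
$$
with $C$ independent of $K'$.

*Step 2: A bounded spread can lead to many decisions for $k$.* Fix $K$ and $\varepsilon\in(0,1)$. *Mark* a challenger return if, just before it, the spread is at most $K$ and $Q\le1-\varepsilon$. We claim that only $o(t)$ returns up to iteration $t$ are marked.

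Choose $\gamma>0$ with $e^{-5\gamma}>1-\varepsilon$. By (6), system $k$ is chosen at every late iteration with spread at most $5\gamma$ and $Q\le1-\varepsilon+o(1)$. Set
$$
M_0=p+\left\lceil\frac{K+(p+3)v_+}{v_-}\right\rceil,\qquad M=2kM_0+p+1,
$$
and fix an integer $N$. Starting with a marked return, follow the run until either $M$ challenger events or $N$ decisions for $k$ have occurred. Call the marked return *successful* if the latter happens first.

Freeze the $v_j$ and the level $\Lambda=L_{\max}+(p+1)v_+$ at their values just before the marked return. Let $L_j'$ be the initial value of $L_j$ plus the increments caused by events of system $j$ alone. Consider the following requirements on the outputs in the period being followed.

1. The first return from challenger $j$ has an increment within $\gamma/M$ of the number in $(-v_j,0]$ that would put $L_j'$ on the lattice $\Lambda+v_j\mathbb Z$.
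2. Every later return from that challenger has an increment within $\gamma/M$ of zero.
3. Every return from $k$ has $|\xi|\le\xi_0$, where $\xi_0$ satisfies $\mathbb P\{|\xi|\le\xi_0\}^{N+p}\ge1/2$.

The continuous function $-\beta\xi-\chi\beta^2(\xi^2-1)/2$ takes every value in $(-\infty,0]$. By compactness, each instance of requirement 1 or 2 is met, with $\xi$ in a fixed bounded set, with conditional probability at least some $\pi_0>0$. This $\pi_0$ does not depend on $N$. For a late marked return, all the requirements therefore hold with conditional probability at least $\pi_0^M/2$.

Suppose that they hold. Over this bounded number of events, $\boldsymbol\alpha$ and the estimates change by $O(1/t)$. Each decision for $j$ raises $L_j'$ by $v_j+o(1)$. By (10), the differences $L_i'-L_j'$ and $L_i-L_j$ agree up to $o(1)$.

Challenger $j$ receives at most $p$ decisions before its first return, so $L_j'$ stays below $\Lambda$ until then. From that return on, $L_j'$ stays within $2\gamma$ of a lattice point. This point starts below $\Lambda$ and moves up one step with each decision for $j$.

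No such lattice point passes $\Lambda$. Indeed, the first challenger to pass would have been chosen while within $2\gamma$ of $\Lambda$, with all challengers at most $\Lambda+2\gamma$. A chosen challenger has the smallest $L_j$, so the spread would have been at most $5\gamma$. But then $k$ would have been chosen.

Each challenger thus receives at most $M_0$ decisions, and fewer than $M$ challenger events occur. The marked return is successful.

A decision for $k$ is counted by at most $M$ marked returns. Hence at most $Mt/N+O(1)$ marked returns up to $t$ are successful. Success is determined within $M$ challenger events. We may therefore number the challenger events and apply the martingale strong law in each residue class modulo $M$. This gives
$$
\tfrac12\pi_0^M\,\#\{\text{marked returns up to }t\}\le Mt/N+o(t).
$$
Since $N$ is arbitrary, the claim follows. It holds simultaneously for all integer $K$ and rational $\varepsilon$.

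*Step 3: Conclusion.* Suppose that $Q_0:=\liminf_tQ(t)<1-2\varepsilon$ for a rational $\varepsilon>0$. By Proposition A.1(iii), $Q_0>0$. Take $t\to\infty$ along a sequence with $Q(t)\to Q_0$.

A decision changes $\log Q$ by $O(1/t)$. So for some $\delta>0$, we have $Q\le1-\varepsilon$ on $[(1-\delta)t,t]$. By Step 2 and (11), with $K'$ arbitrarily large, this window contains $o(t)$ challenger returns. It therefore contains $o(t)$ challenger decisions, and $\log Q$ rises by at least $c\delta-o(1)$ across it. At the left endpoints, $Q\le Q_0e^{-c\delta}+o(1)$, which contradicts the definition of $Q_0$. □

**Proof of Theorem 3.** Put $m(t)=\Gamma(\mathbf r(t))$, which is nondecreasing and of order $t$. Let $\mathbf u(t)=\mathbf r(t)/m(t)$, so that $\sum_iu_i(t)=1/\Gamma(\boldsymbol\alpha(t))$.

Each $R_j$ is decreasing and convex, with
$$
R_j'(y)=-\frac{(R_j(y)/\sigma_j)^2}{(y/\sigma_k)^2}. \tag{12}
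$$
Also, $\max_jR_j(y)/\sigma_j\le y/\sigma_k$ holds if and only if $y\ge y^\circ$, with equality at $y^\circ$.

(a) Every limit point $\mathbf u$ of $\mathbf u(t)$ has $z_j(\mathbf u)\ge1$. Hence $u_j\ge R_j(u_k)$, with equality exactly when $z_j(\mathbf u)=1$. Proposition A.1(ii) then gives $u_k\ge y^\circ$.

When $j$ is chosen, (5) gives $z_j(\mathbf u(t))=1+o(1)$, and so $r_j(t)\le(R_j(y^\circ)+o(1))m(t)$. By the last-choice argument, every limit point satisfies
$$
u_k\ge y^\circ,\qquad R_j(u_k)\le u_j\le R_j(y^\circ)\quad(j\in\mathcal S_k). \tag{13}
$$

Let $\mathbf u(t)\to\mathbf u$ along a subsequence, and let $s$ be the last iteration before $t$ at which $k$ was chosen. Passing to a further subsequence, assume $\mathbf u(s)\to\mathbf u'$. Since $r_k(t)=r_k(s)+1$ and $m(t)\ge m(s)$, we have $u_k\le u_k'$.

Let $J=\{j:z_j(\mathbf u')=1\}$. At the iterations $s$, (5) gives $I_j/I_{\max}\to0$ for $j\notin J$. Thus (6) implies
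$$
(u_k'/\sigma_k)^2\le\sum_{j\in J}\big(R_j(u_k')/\sigma_j\big)^2.
$$
By (12), the convex function $B_J(y)=y+\sum_{j\in J}R_j(y)$ has a nonpositive derivative at $u_k'$. Since $y^\circ\le u_k\le u_k'$, it follows that $B_J(u_k)\le B_J(y^\circ)$.

We next show that $z_j(\mathbf u)=1$ for $j\in J$. Let $s'$ be the last iteration in $[s,t)$ at which $j$ was chosen, with $s'=s$ if there is none. In either case,
$$
z_j(\mathbf r(s'))\le m(s')+o(t)\le m(t)+o(t).
$$
From $s'$ to $t$, each of $r_j$ and $r_k$ increases by at most one. Hence $z_j(\mathbf u)=1$, that is, $u_j=R_j(u_k)$. Using (13) for the remaining challengers,
$$
\sum_iu_i\le B_J(u_k)+\sum_{j\in\mathcal S_k\setminus J}R_j(y^\circ)\le B(y^\circ).
$$
This proves the first inequality in (a).

The second inequality is of Kantorovich type. Write $y=y^\circ$, $R_j=R_j(y^\circ)$, $D=\sum_jR_j$, and $U=1/Q(\boldsymbol\alpha^\circ)\in[1,k-1]$. The vector $\mathbf u^*=\boldsymbol\alpha^*/\Gamma^*$ satisfies
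$$
\frac{\sigma_j^2}{u_j^*}+\frac{\sigma_k^2}{u_k^*}=\frac{d_j^2}2=\frac{\sigma_j^2}{R_j}+\frac{\sigma_k^2}{y}.
$$
Multiplying by $(R_j/\sigma_j)^2$ and summing gives $\sum_jR_j^2/u_j^*+Uy^2/u_k^*=D+Uy$. Since $\sum_iu_i^*=1/\Gamma^*$, the Cauchy–Schwarz inequality yields $(D+\sqrt U\,y)^2\le(D+Uy)/\Gamma^*$. Therefore
$$
\frac{\Gamma^*}{\Gamma(\boldsymbol\alpha^\circ)}
\le\frac{(D+Uy)(D+y)}{(D+\sqrt U\,y)^2}
=1+\frac{Dy(\sqrt U-1)^2}{(D+\sqrt U\,y)^2}
\le\frac{(1+\sqrt U)^2}{4\sqrt U}\le\frac1{\kappa_k}.
$$

(b) Fix $\delta\in(0,1)$. Suppose that $k$ is chosen at a late iteration with $\hat\rho_k^2\ge(1+\delta)\max_{j\in\mathcal S_k}\hat\rho_j^2$. By (6), $\sum_{j\in\mathcal S_k}I_j\ge(1+\delta)I_{\max}$. So two distinct challengers satisfy $|L_i-L_j|\le\log(k/\delta)$. By Lemma A.3, the number of such iterations up to $t$ is at most $q_\ell t+o(t)$, where $q_\ell=C\sqrt{\log(k/\delta)/\ell}$.

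At every other late decision for $k$, (13) gives $r_k\le(1+\delta)y^\circ m$. Counting from the last such decision,
$$
r_k(t)\le(1+\delta)y^\circ m(t)+q_\ell t+o(t).
$$
Part (a) gives $t/m(t)\le y^\circ/\alpha_k^\circ+o(1)$. Thus every limit point satisfies
$$
1\le u_k/y^\circ\le1+\delta+q_\ell/\alpha_k^\circ.
$$
Neither $\boldsymbol\alpha^\circ$ nor the continuous functions $x\mapsto R_j(xy^\circ)/R_j(y^\circ)$ depend on $\ell$. Take $\delta$ small and then $\ell$ large. By (13), each ratio $u_i/(B(y^\circ)\alpha_i^\circ)$ is then as close to one as desired, which proves (b).

(c) Take $\sigma_j=1$ for all challengers and $\sigma_k=\sqrt{k-1}$. With equal gaps,
$$
\boldsymbol\alpha^\circ\propto(1,\dots,1,\sqrt{k-1}),\qquad\boldsymbol\alpha^*\propto(1,\dots,1,k-1),
$$
and substitution gives $\Gamma(\boldsymbol\alpha^\circ)/\Gamma^*=\kappa_k$. This ratio is continuous in the gaps and invariant under their common scaling. Perturb the gaps slightly to make them distinct, and apply (b). □

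We prove Theorem 4 before Theorem 2, because the latter reuses its estimates.

**Proof of Theorem 4.** Let $h(t)=t/\tau_t=\sqrt{n(t)}$ and $\psi(\nu)=\nu^{-1/2}\log\nu$. Let $\theta^0$ be the true vector of the parameters being estimated, and let $\hat\theta$ be its estimate. By the law of the iterated logarithm, the estimation error of a system with $\nu$ returned outputs is $O(\psi(\nu))$.

*Step 1: A smooth potential.* Write $z_j(\mathbf a,\theta)$ for $z_j$ computed with parameters $\theta$. With the same parameters, define
$$
c_j(\mathbf a,\theta)=\frac{\sqrt{\sigma_j^2/a_j+\sigma_k^2/a_k}}{z_j(\mathbf a,\theta)},\qquad
F(\mathbf a,\theta,h)=-\frac1h\log\sum_{j\in\mathcal S_k}c_je^{-hz_j},
$$
and let $\pi_j=c_je^{-hz_j}/\sum_lc_le^{-hz_l}$.

Differentiating $z_j$ shows that, at $(\boldsymbol\alpha(t),\hat\theta(t),h(t))$, the indices (2) satisfy
$$
I_i\ \propto\ \sum_{j\in\mathcal S_k}\pi_j\frac{\partial z_j}{\partial a_i},\qquad i\in\mathcal S, \tag{14}
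$$
with a common positive factor.

By Proposition A.1, $(\boldsymbol\alpha(t),\hat\theta)$ eventually stays in the product $\mathcal K$ of $[a_0,1]^k$ and a small closed ball about $\theta^0$. On this compact convex set, $z_j$ and $\log c_j$ are smooth. Uniformly on $\mathcal K$ and for $h\ge1$,
$$
\begin{aligned}
&F=\min_jz_j+O(1/h)=\sum_j\pi_jz_j+O(1/h), &&\partial_hF=O(1/h^2),\\
&\nabla F=\sum_j\pi_j\nabla z_j+O(1/h), &&\nabla^2F=O(h),
\end{aligned} \tag{15}
$$
where $\nabla$ acts on $(\mathbf a,\theta)$. The second expression for $F$ follows from the identity $F=\sum_j\pi_jz_j+h^{-1}\sum_j\pi_j\log(\pi_j/c_j)$. The bound on $\partial_hF$ follows from $\partial_hF=(\sum_j\pi_jz_j-F)/h$. The remaining estimates follow from the definition and direct differentiation.

*Step 2: Decisions.* Hold $\hat\theta$ and $h$ at their values at iteration $t$. Write $\boldsymbol\alpha=\boldsymbol\alpha(t)$ and $x=x(t)$, and let $\mathbf e_x$ be the corresponding unit vector. Then $\boldsymbol\alpha(t+1)=\boldsymbol\alpha+(\mathbf e_x-\boldsymbol\alpha)/(t+1)$.

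Homogeneity gives $\nabla_{\mathbf a}z_j\cdot\boldsymbol\alpha=z_j$. Taylor's theorem and (15) therefore yield
$$
(t+1)F(\boldsymbol\alpha(t+1),\hat\theta,h)-tF(\boldsymbol\alpha,\hat\theta,h)
=\sum_j\pi_j\frac{\partial z_j}{\partial a_x}+O\left(\frac1h+\frac ht\right). \tag{16}
$$
By (14), $x$ maximizes the sum on the right. Concavity and homogeneity then give
$$
\sum_j\pi_j\frac{\partial z_j}{\partial a_x}
\ge\sum_j\pi_j\nabla_{\mathbf a}z_j\cdot\boldsymbol\alpha^*
\ge\sum_j\pi_jz_j(\boldsymbol\alpha^*,\hat\theta)
\ge\Gamma^*-O(\psi(n(t))). \tag{17}
$$
Since $h^2\le t$, the error in (16) is also $O(\psi(n(t)))$.

*Step 3: Returns.* Define
$$
\Delta_u=F(\boldsymbol\alpha(u),\hat\theta(u),h(u))-F(\boldsymbol\alpha(u),\hat\theta(u-1),h(u-1)).
$$
We claim that $\sum_u\Delta_u$ converges and that
$$
T(s):=\sum_{u>s}\Delta_u=O(\psi(n(s))). \tag{18}
$$
To evaluate $\Delta_u$, first process the returns one at a time with $h=h(u-1)$, and then raise $h$. By (15), all increases of $h$ after iteration $s$ contribute $O(1/h(s))$ in total absolute value.

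Consider the return of $Y$ from system $i$, when $\nu$ of its outputs have already returned. Let
$$
V_\nu=\big(Y-\mu_i,\ (Y-\mu_i)^2-\sigma_i^2\big),
$$
omitting the second coordinate when the variances are known. For fixed $i$, these vectors are i.i.d. with mean zero and finite second moment. By (7), the estimates change by
$$
\frac{V_\nu+O\big((1+\|V_\nu\|)\psi(\nu)\big)}{\nu+1}.
$$
By (15), the resulting change in $F$ is
$$
\frac{g_\nu\cdot V_\nu}{\nu+1}
+O\left(\frac{(1+\|V_\nu\|)\psi(\nu)}{\nu}\right)
+O\left(\frac{h\,(1+\|V_\nu\|^2)}{\nu^2}\right). \tag{19}
$$
Here $g_\nu$ is the gradient of $F$ in the parameters of system $i$, evaluated before the return. We set $g_\nu=0$ outside $\mathcal K$, which affects finitely many terms and makes $g_\nu$ uniformly bounded.

By Assumption 2, $\sum_\nu g_\nu\cdot V_\nu/(\sqrt\nu\log\nu)$ is a martingale bounded in $L^2$, so it converges. The weights $\sqrt\nu\log\nu/(\nu+1)$ eventually decrease to zero. Summation by parts shows that the first terms in (19), summed over $\nu\ge N$, give $O(\psi(N))$.

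Since $h\le\sqrt\nu$, the other two terms are $O((1+\|V_\nu\|^2)\nu^{-3/2}\log\nu)$. The partial sums of $1+\|V_\nu\|^2$ grow linearly by the strong law. Summation by parts again gives a tail of $O(\psi(N))$.

Now take $N=n_i(s)\ge n(s)$ and sum over the systems. Because $\psi$ is eventually decreasing, (18) follows.

*Step 4: Summation.* Fix a late iteration $t_1$. Summation by parts gives
$$
\sum_{u=t_1+1}^tu\Delta_u=t_1T(t_1)+\sum_{s=t_1}^{t-1}T(s)-tT(t). \tag{20}
$$
By (18), this is $O(\sum_{s\le t}\psi(n(s)))$. Adding the decision increments from (16) and (17),
$$
tF(\boldsymbol\alpha(t),\hat\theta(t),h(t))\ge t\Gamma^*-O\Big(\sum_{s\le t}\psi(n(s))\Big).
$$
By (15), the left side equals $t\Gamma(\boldsymbol\alpha(t))+O(t\psi(n(t)))$, and this error is absorbed by the sum. This proves the rate.

Since $n(s)\to\infty$, the bound in the theorem tends to zero. The maximizer of $\Gamma$ is unique, so $\boldsymbol\alpha(t)\to\boldsymbol\alpha^*$. □

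**Proof of Theorem 2.** Suppose first that $\tau_t\to\infty$ and $h(t)=t/\tau_t\to\infty$. We repeat the preceding proof with this $h$. The errors in (16) and (17) are $o(1)$. The increases of $h$ and the first two terms in (19) have tails tending to zero, so by (20) they contribute $o(t)$.

For the last term in (19), the bound on the number of processors gives $\nu\ge cu$ at late iterations $u$. After multiplication by $u$, that term is $O((1+\|V_\nu\|^2)/\tau_{u-1})$. Its total up to $t$ is $o(t)$ by the strong law. Hence $\Gamma(\boldsymbol\alpha(t))\to\Gamma^*$, and $\boldsymbol\alpha(t)\to\boldsymbol\alpha^*$.

Suppose next that $\tau_t\uparrow\tau<\infty$, and take an instance with two unequal challenger means. Redefine $L_j$ with $Z_j/\tau$ in place of $Z_j$. The increments in Lemma A.2 are divided by $\tau$, so Lemma A.3 still holds. If $|\log(I_i/I_j)|\le\gamma$, then $Z_i-Z_j$ is bounded by Proposition A.1(iii), and hence $|L_i-L_j|\le\gamma+o(1)$. The proof of Theorem 1(b) therefore applies, and convergence fails.

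Finally, suppose that $t/\tau_t$ is bounded. Take equal challenger means and $\sigma_1\ne\sigma_2$. Then (1) gives $\alpha_1^*/\sigma_1^2=\alpha_2^*/\sigma_2^2$. If $\boldsymbol\alpha(t)\to\boldsymbol\alpha^*$, then $(Z_1-Z_2)/\tau_t\to0$ and $\lambda_1/\lambda_2\to1$. Thus $I_1/I_2\to\sigma_2^2/\sigma_1^2\ne1$, and one of these two systems is chosen only finitely often. This contradicts Proposition A.1(i). □
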